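\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate,1]{label={(\roman*)}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\di}{\mathrm{d}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Why are minimizers of the Onsager--Machlup functional\\
strong posterior modes? A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Gaussian prior on a separable Hilbert space and a negative
log-likelihood that is Lipschitz continuous on bounded sets and satisfies a
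lower cone condition, Kretschmann showed that strong posterior modes exist and
are exactly the minimizers of the Onsager--Machlup functional. We prove this
theorem in about a page from the Cameron--Martin theorem and the inequalities
of Jensen and Anderson. The idea is to bound the probability of a ball in terms
of the value of the functional at the barycenter of the ball. This bound holds
for all balls at once, so there is no need to select almost optimal balls and
prove that their centers converge. The argument also identifies the
Onsager--Machlup functional, gives a rate for the limit that defines a mode,
and carries over to separable Banach spaces.
\end{abstract}

\section{Introduction}

A maximum a posteriori (MAP) estimate summarizes a posterior distribution by a
most likely point. In infinite dimensions there is no Lebesgue density to
maximize, and two substitutes are in use. A \emph{strong mode} is a point whose
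small balls are asymptotically as probable as the best balls of the same
radius. A minimizer of the \emph{Onsager--Machlup functional} is what one
computes in practice, because for a Gaussian prior this functional is of
Tikhonov--Phillips type. The difficulty in relating the two is one of
uniformity. The Onsager--Machlup functional compares balls around two fixed
points, whereas a strong mode has to compete with centers that move as the
radius shrinks.

Dashti, Law, Stuart, and Voss \cite{DLSV} introduced strong modes and proposed
to identify them with minimizers by following the centers of the most probable
balls as the radius tends to zero. Their argument was completed for Hilbert
spaces by Kretschmann \cite{K19} and by Klebanov and Wacker \cite{KW}, who also
simplified it and treated diagonal priors on $\ell^p$. Kretschmann \cite{K23}
then proved the theorem under assumptions that allow the negative
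log-likelihood to be unbounded from below and to grow quadratically, as it does
for infinite-dimensional data with Gaussian noise. This is the theorem
considered here.

The simplest earlier proof that we know is due to Lambley \cite{L23}. It covers
separable Banach spaces and continuous log-likelihoods. Lambley's key
observation, on which we build, is that the prior probability of a ball should
be estimated through the Cameron--Martin norm of a point in the ball. The point
used in \cite{L23} is the one of least norm, and the resulting inequality goes
back to Kuelbs, Li, and Linde \cite{KLL}; see also \cite[Prop.~11.19]{GV}. Like
its predecessors, that proof then constructs a mode as a limit point of the
centers of almost optimal balls.

\subsection{Contributions}

We prove the main theorem of \cite{K23}, under the same assumptions, from a
single lemma. It bounds the prior probability of a ball from below in terms of
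its center and from above in terms of its barycenter. Both bounds come from one
application of Jensen's inequality. They allow us to compute the limit in the
definition of a mode at every point of the space, and the theorem can be read
off from the result. We use no result from the literature on modes and no
asymptotic formula for small ball probabilities.

The ingredients of the lemma have precedents. Its lower bound is classical,
together with the proof by Jensen's inequality; see for instance
\cite[Lem.~3.5]{LST}. Its upper bound is a variant of
\cite[Prop.~3.1]{L23}. In $\R^n$, the gain in Gaussian measure from moving the
barycenter of a convex body to the origin was used by Dadush, Garg, Lovett, and
Nikolov \cite[Lem.~36]{DGLN} in work on vector balancing. What is new, to our
knowledge, is the use of this recentering for small balls and the direct
passage from the lemma to the theorem.

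\subsection{Organization of this paper}

Section~\ref{sec:char} recalls the setting, states the theorem, and proves it.
Section~\ref{sec:banach} gives the changes needed in Banach spaces.
Appendix~\ref{app} contains the proof of a corollary and, for completeness, an
elementary proof of Anderson's inequality for balls in a Hilbert space.

\section{Variational characterization of posterior modes}
\label{sec:char}

Throughout this section, $X$ is a real separable Hilbert space and $B_\eps(x)$
is the open ball with center $x$ and radius $\eps$. We set $e^{-\infty}:=0$.

\subsection{Modes and the Onsager--Machlup functional}

Let $\mu$ be a Borel probability measure on $X$ that gives positive measure to
every ball. We use the same definitions as \cite{K23}.

\begin{definition}
We call $\hat x\in X$ a \emph{(strong) mode} of $\mu$ if
\[
  \lim_{\eps\to0}
  \frac{\mu(B_\eps(\hat x))}{\sup_{z\in X}\mu(B_\eps(z))}=1,
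\]
and a \emph{weak mode} if
$\limsup_{\eps\to0}\mu(B_\eps(z))/\mu(B_\eps(\hat x))\le1$ for each $z\in X$.
\end{definition}

\begin{definition}
A shift $h\in X$ is \emph{admissible} if $\mu(\cdot-h)$ and $\mu$ are
equivalent. A real function $I$ on the set of admissible shifts is the
\emph{Onsager--Machlup functional} of $\mu$ if
\[
  \lim_{\eps\to0}\frac{\mu(B_\eps(h_1))}{\mu(B_\eps(h_2))}
  =e^{I(h_2)-I(h_1)}
\]
for all admissible $h_1,h_2$. This determines $I$ up to an additive constant.
\end{definition}

\subsection{Bayesian set-up}

The assumptions on the prior $\mu_0$, the posterior $\mu^y$, and the negative
log-likelihood $\Phi$ are also those of \cite{K23}.

\begin{assumption}\label{ass:post}
The prior $\mu_0$ is a centered Gaussian measure on $X$ with injective
covariance operator $\Sigma$. The posterior is the probability measure
$\mu^y=Z^{-1}e^{-\Phi}\mu_0$, where $\Phi\colon X\to\R$ and $Z>0$.
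\end{assumption}

\begin{assumption}\label{ass:phi}
The function $\Phi$ is Lipschitz continuous on every bounded set, and for some
$\underline L\ge0$ it satisfies the \emph{lower cone condition}
\[
  \Phi(x)\ge\Phi(0)-\underline L\norm x\qquad\text{for all }x\in X.
\]
\end{assumption}

Let $(e_k)$ be an orthonormal basis of eigenvectors of $\Sigma$, with summable
eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$, and write $x_k:=(x,e_k)_X$. On
the whole of $X$ we define
\[
  J(x):=\sum_k\frac{x_k^2}{2\lambda_k}\in[0,\infty],
  \qquad I(x):=\Phi(x)+J(x).
\]
Both are finite exactly on the Cameron--Martin space $E:=\Sigma^{1/2}X$. As the
supremum of its partial sums, $J$ is lower semicontinuous, and hence so is $I$.
Since $\sum_{k\ge n}x_k^2\le2\lambda_nJ(x)$, the closed sets $\{J\le c\}$ are
bounded and have uniformly small tails, so they are compact.

We need two textbook facts, on which the earlier proofs rely as well. The first
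is the \emph{Cameron--Martin theorem} \cite[Thm.~2.8]{DP}: the admissible
shifts of $\mu_0$ are the elements of $E$, and for $h\in E$ and Borel sets $B$,
\begin{equation}\label{eq:CM}
  \mu_0(B-h)=\int_B e^{W_h(u)-J(h)}\,\mu_0(\di u),
\end{equation}
where the series $W_h(u):=\sum_kh_ku_k/\lambda_k$ converges in $L^2(\mu_0)$.
The second is \emph{Anderson's inequality} for balls, which we state together
with the fact that $\mu_0$ has full support:
\begin{equation}\label{eq:anderson}
  0<\mu_0(B_\eps(x))\le\mu_0(B_\eps(0))
  \qquad\text{for all }x\in X,\ \eps>0.
\end{equation}
Because $\mu^y$ is equivalent to $\mu_0$, it too has full support and has $E$
as its set of admissible shifts.

\subsection{Main result}

Statements (i) and (ii) below form the main theorem of \cite[Sect.~2.3]{K23}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:post} and~\ref{ass:phi} hold. Then $I|_E$ is the
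Onsager--Machlup functional of $\mu^y$, it attains its minimum, and
\begin{equation}\label{eq:limit}
  \lim_{\eps\to0}
  \frac{\mu^y(B_\eps(x))}{\sup_{z\in X}\mu^y(B_\eps(z))}
  =e^{\min I-I(x)}\qquad\text{for every }x\in X.
\end{equation}
In particular,
\begin{enumerate}
\item $\mu^y$ has a mode, and
\item the modes of $\mu^y$ are exactly the minimizers of its Onsager--Machlup
functional.
\end{enumerate}
\end{theorem}

The estimates in the proof also give the following; see Appendix~\ref{app}. The
first statement is known from \cite{K23}.

\begin{corollary}\label{cor}
Under the same assumptions, the weak and strong modes of $\mu^y$ coincide.
Moreover, there is $L>0$ such that every mode $\hat x$ satisfies
\[
  \mu^y(B_\eps(\hat x))\ge e^{-3L\eps}\sup_{z\in X}\mu^y(B_\eps(z))
  \qquad\text{for all }\eps\in(0,1].
\]
\end{corollary}

\subsection{Proof of the main result}

We divide the numerator and the denominator in \eqref{eq:limit} by
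$\mu_0(B_\eps(0))$ and show that they converge separately, to $e^{-I(x)}$ and
$e^{-\min I}$. Compared with \cite{K23} and \cite{L23}, this simplifies the
argument in three places.
\begin{itemize}
\item[(S1)] The upper bound for the prior probability of a ball is proved in
\cite[Prop.~3.1]{L23} by minimizing $J$ over the ball, deriving a variational
inequality on $E$, and transferring it to almost every point of the ball by
means of an almost surely convergent series expansion. The barycenter is
explicit, and Jensen's inequality needs only an average over the ball in place
of a pointwise bound. None of these three steps remains.
\item[(S2)] Both \cite{K23} and \cite[Lems.~4.4 and~4.5]{L23} choose an
asymptotic maximizing family of centers, extract convergent subsequences, and
show that their limits are modes. A further comparison passes from these modes
to all minimizers. All of this is replaced by the estimate
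\eqref{eq:uniform}. Compactness is used only to see that $I$ has a minimizer.
\item[(S3)] Both papers quote the Onsager--Machlup functional of the prior and
treat centers outside $E$ by a separate result (the $M$-property of
\cite{AKLS} or a version of it). Here both facts are contained in
\eqref{eq:pointwise}, which follows from the same lemma as \eqref{eq:uniform}.
\end{itemize}

\begin{lemma}\label{lem}
Let $B=B_\eps(x)$ be any ball and let
$m:=\mu_0(B)^{-1}\int_Bu\,\mu_0(\di u)$ be its barycenter. Then
$\norm{m-x}\le\eps$ and
\[
  e^{-J(x)}\le\frac{\mu_0(B_\eps(x))}{\mu_0(B_\eps(0))}\le e^{-J(m)}.
\]
\end{lemma}

\begin{proof}
The vector $m-x$ is an average of vectors of norm less than $\eps$, so
$\norm{m-x}\le\eps$. For $h\in E$, the $\mu_0$-average of $W_h$ over $B$ is
$\sum_kh_km_k/\lambda_k$. Hence \eqref{eq:CM} and Jensen's inequality give
\begin{equation}\label{eq:jensen}
  \mu_0(B_\eps(x-h))\ge\mu_0(B_\eps(x))
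  \exp\Big(\sum_k\frac{h_km_k}{\lambda_k}-J(h)\Big).
\end{equation}
If $x=0$, then $m=0$ by symmetry, and \eqref{eq:jensen} is the lower bound for
the arbitrary center $-h\in E$. For centers outside $E$ the lower bound is
trivial.

For the upper bound, take $h=\sum_{k\le n}m_ke_k$. The exponent in
\eqref{eq:jensen} becomes $\sum_{k\le n}m_k^2/(2\lambda_k)$, and the left-hand
side is at most $\mu_0(B_\eps(0))$ by \eqref{eq:anderson}. Now let
$n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $p_\eps(x):=Z\mu^y(B_\eps(x))/\mu_0(B_\eps(0))$. With $B=B_\eps(x)$ and $m$
its barycenter, Lemma~\ref{lem} yields
\begin{equation}\label{eq:sandwich}
  \exp\Big(-J(x)-\sup_B\Phi\Big)\le p_\eps(x)
  \le\exp\Big(-J(m)-\inf_B\Phi\Big).
\end{equation}

\emph{Step 1: A fixed center.} Fix $x$ and let $\eps\to0$, so that $m\to x$.
Since $\Phi$ is continuous and $J$ is lower semicontinuous,
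\eqref{eq:sandwich} gives
\begin{equation}\label{eq:pointwise}
  \lim_{\eps\to0}p_\eps(x)=e^{-I(x)}\qquad\text{for every }x\in X.
\end{equation}
In particular, $I|_E$ is the Onsager--Machlup functional of $\mu^y$.

\emph{Step 2: A minimizer.} If $z\in E$ and $\norm{u-z}\le2$, then by the lower
cone condition,
\begin{equation}\label{eq:growth}
  J(z)+\Phi(u)\ge
  J(z)+\Phi(0)-\underline L\big(\sqrt{2\lambda_1J(z)}+2\big).
\end{equation}
The right-hand side tends to infinity with $J(z)$. So for large enough $c>0$,
the compact set $K:=\{J\le c\}$ satisfies
\begin{equation}\label{eq:outside}
  J(z)+\Phi(u)>I(0)\qquad\text{whenever }z\notin K\text{ and }\norm{u-z}\le2.
\end{equation}
Taking $u=z$ shows that $I>I(0)$ outside $K$. As $0\in K$, the lower
semicontinuous function $I$ attains its global minimum in $K\subseteq E$.

\emph{Step 3: All centers at once.} Let $L$ be a Lipschitz constant of $\Phi$
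on the bounded set of points within distance $2$ of $K$. Consider any ball
$B=B_\eps(x)$ with $\eps\le1$, its barycenter $m$, and a point $u\in B$. Then
$\norm{u-m}\le2\eps$, and therefore
\[
  J(m)+\Phi(u)\ge
  \begin{cases}
    I(m)-2L\eps&\text{if }m\in K,\\
    I(0)&\text{if }m\notin K,\text{ by \eqref{eq:outside}}.
  \end{cases}
\]
Both values are at least $\min I-2L\eps$, so \eqref{eq:sandwich} gives
\begin{equation}\label{eq:uniform}
  \sup_{x\in X}p_\eps(x)\le e^{-\min I+2L\eps}.
\end{equation}
Together with \eqref{eq:pointwise} at a minimizer, this shows that
$\sup_Xp_\eps\to e^{-\min I}>0$. Dividing \eqref{eq:pointwise} by this limit
proves \eqref{eq:limit}. The right-hand side of \eqref{eq:limit} equals $1$
exactly when $x$ minimizes $I$, which proves (i) and (ii).
\end{proof}

\section{Gaussian priors on Banach spaces}
\label{sec:banach}

The brevity of the proof does not depend on the Hilbert space structure or on
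Lipschitz continuity. To show this, we recover the existence and variational
characterization of modes in \cite[Thm.~1.1]{L23}.

Let $\mu_0$ be a centered Gaussian measure with full support on a real
separable Banach space $X$, and let $E$ be its Cameron--Martin space. Put
$J:=\frac12\norm\cdot_E^2$ on $E$ and $J:=\infty$ elsewhere. By the definition
of the Cameron--Martin norm,
\begin{equation}\label{eq:dual}
  J(x)=\sup_{f\in X^*}\Big(f(x)-\frac12\int_Xf^2\,\di\mu_0\Big)
  \qquad\text{for all }x\in X,
\end{equation}
so $J$ is lower semicontinuous. The other facts from Section~\ref{sec:char}
have standard counterparts. The sets $\{J\le c\}$ are compact
\cite[Cor.~3.2.4]{Bog}, and in particular $\norm h\le\sigma\norm h_E$ on $E$
for some $\sigma>0$. Inequality \eqref{eq:anderson} holds
\cite[Thm.~2.8.10]{Bog}. The admissible shifts are the elements of $E$, and
\eqref{eq:CM} holds with a linear isometry $h\mapsto W_h$ from $E$ onto the
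closure of $X^*$ in $L^2(\mu_0)$ \cite[Sect.~2.4 and Thm.~3.2.3]{Bog}.

\begin{theorem}\label{thm:banach}
In this setting, let $\mu^y=Z^{-1}e^{-\Phi}\mu_0$ be a probability measure,
where $\Phi\colon X\to\R$ is continuous and
\[
  \Phi(x)\ge-a-\eta\norm x^2\qquad\text{for all }x\in X
\]
with some $a\in\R$ and $0\le\eta<1/(2\sigma^2)$. Then all conclusions of
Theorem~\ref{thm:main} hold for $I:=\Phi+J$.
\end{theorem}

In \cite{L23}, a lower bound of this form is assumed for every $\eta>0$.

\begin{proof}
In Lemma~\ref{lem}, define $m$ as a Bochner integral. Every $f\in X^*$, and
hence every $W_h$, has average zero over $B_\eps(0)$. This gives the lower
bound as before. Every $f\in X^*$ equals $W_h$ for some $h\in E$ with
$J(h)=\frac12\int f^2\,\di\mu_0$, and its average over $B_\eps(x)$ is $f(m)$.
The inequalities of Anderson and Jensen thus give
\[
  \mu_0(B_\eps(0))\ge\mu_0(B_\eps(x-h))
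  \ge\mu_0(B_\eps(x))\exp\Big(f(m)-\frac12\int_Xf^2\,\di\mu_0\Big),
\]
and the upper bound follows from \eqref{eq:dual}.

Step~1 is unchanged. In Step~2, the right-hand side of \eqref{eq:growth}
becomes $J(z)-a-\eta(\sigma\sqrt{2J(z)}+2)^2$, which tends to infinity with
$J(z)$ because $2\eta\sigma^2<1$. In Step~3, replace $2L\eps$ by
\[
  \sup\big\{\abs{\Phi(u)-\Phi(z)}:z\in K,\ u\in X,\ \norm{u-z}\le2\eps\big\}.
\]
This tends to zero with $\eps$, since $K$ is compact and $\Phi$ is continuous
on $X$.
\end{proof}

\section*{Conclusion}

The normalized posterior probability $p_\eps$ of a small ball is bounded from
below by $e^{-I}$ at its center and from above by $e^{-I}$ at its barycenter,
up to the oscillation of $\Phi$ on the ball. For a fixed center, these bounds
identify the Onsager--Machlup functional. The upper bound also shows that no
choice of centers can asymptotically exceed $e^{-\min I}$, and this is why
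minimizers are strong modes.

\appendix

\section{Proofs of Section~\ref{sec:char}}
\label{app}

\begin{proof}[Proof of \eqref{eq:anderson}]
The argument is standard. A centered Gaussian density on $\R$ is even and
decreasing on $[0,\infty)$, so among intervals of a given length the centered
one is the most probable. Under $\mu_0$, the coordinates $u_k$ are independent
centered Gaussian variables. Conditioning on the other coordinates, we may
therefore replace $x_1,\dots,x_n$ by zero one at a time and obtain
\[
  \mu_0\big(\norm{u-x}^2\le t\big)
  \le\mu_0\Big(\sum_{k\le n}(u_k-x_k)^2\le t\Big)
  \le\mu_0\Big(\sum_{k\le n}u_k^2\le t\Big).
\]
Letting $n\to\infty$ and then $t\uparrow\eps^2$ proves the upper bound. For
each $\delta>0$, countably many balls of radius $\delta$ cover $X$, so the
upper bound forces $\mu_0(B_\delta(0))>0$. Since $E$ is dense, every ball
contains some $B_\delta(h)$ with $h\in E$, and this has positive measure by
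\eqref{eq:CM}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Strong modes are weak modes by definition. Let $\hat x$ be a strong mode, that
is, a minimizer of $I$. If $x$ is not a minimizer, then by
\eqref{eq:pointwise} the ratio $\mu^y(B_\eps(\hat x))/\mu^y(B_\eps(x))$ tends
to $e^{I(x)-\min I}\in(1,\infty]$, so $x$ is not a weak mode.

With $K$ and $L$ as in the proof of Theorem~\ref{thm:main}, we have
$\hat x\in K$. The lower bound in \eqref{eq:sandwich} therefore gives
$p_\eps(\hat x)\ge e^{-\min I-L\eps}$ for $\eps\le1$. Comparing this with
\eqref{eq:uniform} proves the estimate.
\end{proof}

\end{document}
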